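# Optimal Effort under Persistent Improvement with Forgetting, General Discounting and Flexible Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strategic agents whose effort raises their qualifications gradually. Xie, Tan and Zhang (2024) proved that such an agent invests below a threshold and then has a unique optimal effort. Their theorem assumes no forgetting, exponential discounting, a linear cost and a single investment. We remove each assumption. For every degree of forgetting, and all cost and discount functions of nondecreasing elasticity, we give the exact threshold and prove uniqueness. The condition on discounting is also necessary. Under exponential discounting, uniqueness extends to agents who may add effort at any time. We solve this dynamic problem explicitly for a linear cost without forgetting. Flexible timing raises the critical discount rate by a factor of at most $e$ without forgetting, which is sharp, and by an unbounded factor with forgetting. Finally, without forgetting, the decision-maker's optimal threshold is unique for every positive log-concave density and every Beta density.

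## 1 Introduction

Applicants for loans, jobs and college places often respond to an acceptance rule by improving themselves. Improvement takes time, and part of what is learned may be lost along the way. A decision-maker who wants to encourage improvement must predict who will invest, how much, and when.

Xie, Tan and Zhang (2024), henceforth XTZ, model this as a Stackelberg game. An agent pays an effort $k$ once, is accepted after a delay $H(k)$, and receives $(1+r)^{-H(k)}-k$. Their main theorem (XTZ Thm. 4.1) says that she invests when an index $C$ is below $m\approx0.316$, and that her optimal effort is then unique. The proof analyzes two derivatives of this particular utility.

The natural extensions were left unresolved. For forgetting, XTZ give neither a formula for the utility nor a threshold or uniqueness theorem. For other discount functions, they assert in a footnote that the qualitative results persist. For repeated effort, they compare limiting qualifications but not utilities.

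We treat these cases with one argument. Although utility need not be concave, the time needed per unit of progress is log-convex in the logarithm of effort. Once effort is indexed by progress, every positive superlevel set of the utility is convex in log-effort.

We make four contributions:

1. We prove a threshold and uniqueness theorem that covers forgetting, general costs, and either general discounting or arbitrary timing. We show that its condition on discounting is necessary (Sec. 4).
2. We treat acceptance at integer rounds, and correct the claim that effort under forgetting stays below $0.35$ (Sec. 4).
3. We prove that the decision-maker's optimal threshold is unique for a class containing all the populations XTZ consider (Sec. 5).
4. We determine how much an agent can gain by spreading her effort over time (Sec. 6).

All proofs are in App. A.

## 2 Related Work

### 2.1 Strategic Manipulation & Improvement

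Hardt et al. (2016) formulated strategic classification, and Kleinberg and Raghavan (2020) asked which efforts a rule can induce. Ahmadi et al. (2022) choose targets that maximize improvement. Augias and Perez-Richet (2023) study when pass-fail selection is optimal.

Effort accumulates over rounds in Harris, Heidari and Wu (2021). Huang, Alkarmi and Liu (2026a,b) study ladders of classifiers, and the first of these papers characterizes two-level best responses under skill depreciation. There, effort raises the attribute immediately, costs are linear and discounting is exponential. For delayed improvement, XTZ is the closest and strongest result we know.

### 2.2 Agent Dynamics & Investment Timing

The dynamics without forgetting, and their solution, come from Dean and Morgenstern (2022). Lucas (1971) and Grossman and Shapiro (1986) study projects that pay on completion. The latter show that optimal spending rises as completion nears. Their effort is a flow, whereas ours is an irreversible stock. In irreversible investment, uniqueness is commonly derived from a concave payoff (e.g., Ferrari, Li and Riedel 2020), which we do not have.

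### 2.3 Techniques

Convexity in logarithmic variables is the idea of geometric programming (Duffin, Peterson and Zener 1967). Replacing time by position along a path is familiar in optimal control (e.g., Verscheure et al. 2009). Our factor $e$ adapts the comparison of welfare and monopoly revenue under monotone hazard rates (Dhangwatnotai, Roughgarden and Yan 2015). Obtaining single-peaked objectives from log-concave populations is in the spirit of Caplin and Nalebuff (1991).

## 3 Problem Formulation

**Decision-maker's policy.** An agent's profile $q_t$ and the ideal profile $d$ are unit vectors. She is accepted once her similarity $x_t=q_t^\top d$ reaches a published threshold $\theta$. We take $0<x_0<\theta<1$.

**Agent qualification dynamics.** Let $k_t\in[0,1]$ be the total effort invested by time $t$, and let $\phi\in[0,1]$ be the degree of forgetting. Then

$$
q_{t+1}\ \propto\ q_t+\big(k_t\,d+\phi(1-k_t)\,q_0\big)\,q_t^\top d. \tag{1}
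$$

The basic model of XTZ is $\phi=0$, and their forgetting mechanism is $\phi=1$.

With $b(x)=\sqrt{x^{-2}-1}$, define the *progress* $w_t$, its goal $g$, and the gap $G$ by

$$
w_t=1-\frac{b(x_t)}{b(x_0)},\qquad g=1-\frac{b(\theta)}{b(x_0)}=1-e^{-G}.
$$

Acceptance occurs when $w_t\ge g$. Put $\beta=\phi x_0$ and $a=a(k)=\beta+(1-\beta)k$.

**Lemma 3.1 (Exact dynamics).** *Under (1), $w_{t+1}=(w_t+k_t)/(1+a(k_t))$. This is the time-one map of*

$$
\dot w=F(w,k):=\frac{\ln(1+a)}{a}\,(k-aw), \tag{2}
$$

*where $\ln(1+a)/a$ means $1$ at $a=0$. A constant effort $k$ leads to acceptance if and only if $k>k_{\min}:=g\beta/(1-g+g\beta)$. Under (2), it does so at time*

$$
H(k)=\frac{-\ln(1-ga/k)}{\ln(1+a)}. \tag{3}
$$

Like XTZ, we let the acceptance time be real, so we work with (2). Cor. 4.3 returns to integer rounds.

**Agent's utility & action.** The cost $c$ is continuous and strictly increasing on $[0,1]$, with $c(0)=0$. The discount function $D$ is continuous and strictly decreasing, with $D(0)=1$ and $D(\infty)=0$. The agent's discount rate is $\rho>0$. We consider two settings.

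- **(O) One-time effort.** The agent chooses a constant $k$ and receives $U=D(\rho H(k))-c(k)$.
- **(S) Schedules.** Here $D(t)=e^{-t}$. The agent chooses a nondecreasing right-continuous path $k_t$, with $k_{0-}=0$, and pays for each increment when she makes it. If she is accepted at time $T$, she receives
$$U=e^{-\rho T}-\int_{[0,T)}e^{-\rho t}\,dc(k_t).$$

An agent who is never accepted gets no reward. We identify schedules that agree before acceptance. An initial idle period only multiplies $U$ by a factor below one, so we assume that an investing agent has $k_t>0$ for $t>0$.

**Definition 3.2.** The cost is *regular* if $\ln c(e^v)$ is convex in $v$. The discount function is *regular* if $-\ln D(e^v)$ is convex in $v$.

Equivalently, the absolute elasticity is nondecreasing. All positive combinations of powers $k^p$, $p>0$, are regular costs. Regular discount functions include $e^{-t^\alpha}$ and the hyperbolic family $(1+\alpha t)^{-1/\alpha}$ of Loewenstein and Prelec (1992), for all $\alpha>0$.

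## 4 Improvement & Optimal Effort

We first determine when the agent invests and whether her best response is well defined.

**Theorem 4.1 (Threshold & unique optimal effort).** *Let $\phi\in[0,1]$, and let $c$ and $D$ be regular. In each of the settings (O) and (S), there is $\rho^*\in[0,\infty]$ with the following properties.*

1. *Positive utility is attainable if and only if $\rho<\rho^*$. In (O),*
$$
\rho^*=\sup\left\{\frac{D^{-1}(c(k))\,\ln(1+a(k))}{-\ln\big(1-g\,a(k)/k\big)}\ :\ k_{\min}<k\le1,\ c(k)<1\right\}, \tag{4}
$$
*with $\sup\emptyset=0$.*
2. *If $\rho<\rho^*$, an optimal action exists and is unique.*
3. *Write actions as functions of progress. If $k^0\ne k^1$ both have positive utility, then for $0<\lambda<1$,*
$$U\big((k^0)^{1-\lambda}(k^1)^\lambda\big)>\min\{U(k^0),U(k^1)\}.$$
4. *$\rho^*>0$ if and only if $c(k_{\min})<1$. Moreover, $\rho^*$ is nondecreasing in $x_0$ and nonincreasing in $\theta$ and $\phi$.*

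By part 3, utility increases strictly along the geometric path from any other profitable action to the optimum.

The theorem of XTZ is the case (O) with $\phi=0$, $c(k)=k$, $D(t)=e^{-t}$ and $\rho=\ln(1+r)$. Their index is $C=\rho G$, and (4) identifies their constant as

$$m=\max_{0<k<1}\ \ln(1+k)\ln(1/k)\approx0.3163.$$

With $D(t)=1/(1+t)$ instead, the condition is exactly $C<1$. With $\phi=1$, the theorem gives the threshold and uniqueness for their forgetting mechanism.

The class of discount functions cannot be enlarged.

**Theorem 4.2 (Regular discounting is necessary).** *Fix $\phi\in[0,1]$ and $\rho>0$. If $D$ is not regular, there are $x_0<\theta$ and a regular cost $c(k)=Ak^p$ for which (O) has two distinct optimal efforts with positive utility.*

For example, $D(t)=\frac12(e^{-t}+e^{-t/100})$ is not regular, since $D(4)^2<D(1)D(16)$.

Part 3 of Thm. 4.1 also handles decisions made only at the end of a round.

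**Corollary 4.3 (Integer rounds).** *In (O), with $c$ and $D$ regular, suppose acceptance occurs at time $\lceil H(k)\rceil$. If $\rho\ge\rho^*$, no effort is profitable. Otherwise, let $k^*$ be the optimum from Thm. 4.1. Every profitable effort is then strictly worse than, or identical to, one of the at most two efforts with $H(k)\in\{\lfloor H(k^*)\rfloor,\lceil H(k^*)\rceil\}$.*

**Effort under forgetting.** XTZ Thm. 7.2 and the discussion after it bound the optimal effort by $0.35$ when $\phi=1$ and $c(k)=k$. This bound fails. For $x_0=3/5$ and $\theta=12/13$ we have $g=11/16$ and $k_{\min}=33/58$. By Thm. 4.1, a sufficiently patient agent invests, and her effort exceeds $0.56$. As $\theta\to1$, $k_{\min}\to1$, so no bound below $1$ holds.

## 5 Decision-maker's Optimal Policy

Let $\phi=0$. In either setting, rescaling time shows that the agent's problem depends on $\rho$ and $G$ only through $\rho G$. She therefore invests exactly when $G<L$, for some $L>0$ independent of $x_0$ and $\theta$. Assume $L<\infty$.

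For a population with density $f$, XTZ measure total improvement by

$$
U_d(\theta)=\int_{x^*(\theta)}^\theta(\theta-x)f(x)\,dx,\qquad x^*(\theta)=\big(1+e^{2L}(\theta^{-2}-1)\big)^{-1/2}.
$$

XTZ Thm. 5.1 gives a unique maximizer *if* $U_d'$ has a single root, and they check this for the uniform density. We prove that hypothesis for a broad class.

**Theorem 5.1 (Unique optimal threshold).** *Let $f$ be positive and log-concave on $(0,1)$, or let $f$ be a $\mathrm{Beta}(\mu,\nu)$ density with any $\mu,\nu>0$. Then $U_d'$ has exactly one root in $(0,1)$, and it is the unique maximizer of $U_d$.*

Together with Thm. 4.1, this makes the Stackelberg equilibrium unique, up to the choices of a null set of indifferent agents. It covers all six Beta distributions fitted by XTZ, three of which are not log-concave.

## 6 Impact of Flexible Timing

Throughout this section $D(t)=e^{-t}$. We first solve (S) for the cost and dynamics of XTZ Thm. 4.1. Let $\omega\approx0.27846$ solve $\omega e^{\omega}=1/e$, and put

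$$\bar m=\omega+\omega^2/2\approx0.3172.$$

**Theorem 6.1 (Optimal schedule).** *Let $\phi=0$, $c(k)=k$ and $C=\rho G$. Some schedule is profitable if and only if $C<\bar m$, and $\bar m>m$. The optimal schedule is as follows.*

1. *If $C\le\omega$, it is the one-time effort $e^{C/s}-1$, where $s$ is the unique solution in $(0,1]$ of $Ce^{C/s}=s^2e^{-s}$.*
2. *If $\omega<C<\bar m$, put $z_0=\sqrt{2(\bar m-C)}$. Then*
$$\ln(1+k_t)=\min\{z_0+\rho t,\ \omega\},\qquad U=1-(1-z_0)e^{z_0}.$$

Thus a single investment is strictly suboptimal when $\omega<C<\bar m$. With a linear cost, timing changes the threshold only slightly. Other costs allow a much larger change. Write $\rho_O^*$ and $\rho_S^*$ for the thresholds in the two settings.

**Theorem 6.2 (Value of timing).**

1. *If $\phi=0$, every regular cost satisfies $\rho_O^*\le\rho_S^*\le e\,\rho_O^*$. The constant $e$ is best possible.*
2. *For every $\phi>0$ and every $x_0<\theta$, the ratio $\rho_S^*/\rho_O^*$ is unbounded over convex power costs with $\rho_O^*>0$.*

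## 7 Conclusions & Limitations

A threshold for investment and a unique best response hold well beyond the setting in which XTZ proved them. They survive forgetting, nonlinear costs and flexible timing. For one-time effort, we have identified exactly the discount functions that guarantee uniqueness for all regular costs.

Some restrictions remain. The results on schedules use exponential discounting and continuous time. The counterexample in Thm. 4.2 uses a power cost that need not be linear. Thm. 5.1 assumes no forgetting. We do not treat manipulation or imperfect information, and we have not tested the model empirically.

## A Proofs

### A.1 Proof of Lemma 3.1

Write $b_t=b(x_t)$ and $q_0=x_0(d+b_0n)$, where $n\perp d$ is a unit vector. If $q_t=x_t(d+b_tn)$, the right side of (1) equals

$$x_t\big[(1+a)\,d+\big(b_t+(a-k_t)b_0\big)\,n\big],$$

because $a-k_t=\beta(1-k_t)$. Hence $b_{t+1}/b_0=(b_t/b_0+a-k_t)/(1+a)$, which is the stated recursion.

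For constant $k$ with $a>0$, the solution of (2) is $w_t=k/a+(w_0-k/a)(1+a)^{-t}$. At $t=1$ this equals $(w_0+k)/(1+a)$. If $a=0$, both maps are the identity. Starting from $w_0=0$, the solution reaches $g$ exactly when $k>ga$, that is, when $k>k_{\min}$. Solving $w_t=g$ gives (3). ∎

### A.2 Proof Details of Thm. 4.1

For $0<w<1$, define the *pace* $h(w,k)=1/F(w,k)$ if $k>aw$, and $h=\infty$ otherwise. As a map into $(0,\infty]$, it is continuous in $k\in[0,1]$.

**Lemma A.1.** *On the interval of $k$ where it is finite, $h(w,k)$ is strictly decreasing in $k$ and log-convex in $\ln k$. The same holds for $H(k)=\int_0^gh(w,k)\,dw$.*

*Proof.* In $F=\ln(1+a)\,(k/a-w)$, the first factor is strictly increasing in $k$. The second is positive and nondecreasing. This gives monotonicity.

Since $a/\ln(1+a)=\int_0^1(1+a)^s\,ds$, we have

$$
h(w,k)=\frac1k\cdot\int_0^1\big(1+\beta+(1-\beta)k\big)^s\,ds\cdot\sum_{j\ge0}w^j\Big(1-\beta+\frac\beta k\Big)^j .
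$$

Powers of $k$ are log-convex in $\ln k$. Log-convexity is preserved by products and positive powers and, by Hölder's inequality, by sums and integrals. ∎

**Step 1: Progress as the clock.** Consider a schedule accepted at time $T<\infty$, and write $a_t=a(k_t)$. Since $k/a(k)$ is nondecreasing, for almost every $s\le t$ we have $\dot w_s\le\ln(1+a_s)(k_t/a_t-w_s)$. It follows that

$$k_t/a_t-w_t\ge2^{-t}k_t/a_t>0\qquad(t>0).$$

So $w_t$ is Lipschitz, and its derivative is locally bounded away from zero on $(0,T)$. We may therefore write the schedule as a nondecreasing function $k:(0,g)\to(0,1]$, with $dt=h(w,k(w))\,dw$.

Conversely, any such function with $\int_0^gh\,dw<\infty$ defines a schedule, by inverting $w\mapsto\int_0^wh$. We call these functions *actions* and identify those that agree almost everywhere. In (O), actions are constant. Choices that never lead to acceptance have $U\le0$ and can be ignored.

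Let $\tau(w)=\int_w^gh(s,k(s))\,ds$ be the remaining time, so that $T=\tau(0)$. Integration by parts gives

$$\int_{[0,T)}e^{-\rho t}dc(k_t)=e^{-\rho T}c(k_{T-})+\rho\int_0^Te^{-\rho t}c(k_t)\,dt .$$

Thus $U=D(\rho T)(1-J)$ in both settings, where

$$
J=\frac{c(k)}{D(\rho H(k))}\ \text{ in (O)},\qquad
J=c(k(g-))+\rho\int_0^ge^{\rho\tau(w)}c(k(w))\,h(w,k(w))\,dw\ \text{ in (S)}. \tag{5}
$$

For $u>0$, this gives

$$U\ge u\iff\Phi_u:=\frac{u}{D(\rho T)}+J\le1, \tag{6}$$

and the same equivalence with strict inequalities.

**Step 2: Part 1.** For a fixed action, $J$ is continuous and nondecreasing in $\rho$. The set of $\rho>0$ at which some action has $J<1$ is therefore open and downward closed, so it has the form $(0,\rho^*)$. In (O), $J<1$ means $c(k)<1$ and $\rho<D^{-1}(c(k))/H(k)$. This is (4).

**Step 3: Part 3.** Let $k^\lambda=(k^0)^{1-\lambda}(k^1)^\lambda$, which is again nondecreasing. We use a subscript $\lambda$ for its associated quantities. Put $u=\min\{U(k^0),U(k^1)\}$. By (6), it suffices to prove

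$$\Phi_u(k^\lambda)<(1-\lambda)\Phi_u(k^0)+\lambda\Phi_u(k^1). \tag{7}$$

In (O), let $E_\lambda=1/D(\rho H(k^\lambda))$. By Lemma A.1, $\ln H(k^\lambda)$ is convex in $\lambda$. Since $-\ln D(e^v)$ is convex and increasing, $E_\lambda$ is log-convex. Also $E_0\ne E_1$, so

$$E_\lambda\le E_0^{1-\lambda}E_1^\lambda<(1-\lambda)E_0+\lambda E_1.$$

By regularity of $c$, the function $J_\lambda=c(k^\lambda)E_\lambda$ is log-convex and hence convex. This proves (7).

In (S), Lemma A.1 gives, for almost every $w$,

$$h_\lambda\le h_0^{1-\lambda}h_1^\lambda\le(1-\lambda)h_0+\lambda h_1 .$$

The last inequality is strict wherever $k^0(w)\neq k^1(w)$. Hence $T_\lambda<(1-\lambda)T_0+\lambda T_1$. In particular $k^\lambda$ is an action, and the term $ue^{\rho T}$ satisfies the strict inequality in (7).

Each $\tau_\lambda(w)$ is convex in $\lambda$. So the logarithm of the integrand in (5),

$$\rho\,\tau_\lambda(w)+\ln c(k^\lambda(w))+\ln h_\lambda(w),$$

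is convex in $\lambda$, and the integrand is convex too. The term $c(k^\lambda(g-))$ is convex by regularity. Thus $J_\lambda$ is convex, and (7) follows.

**Step 4: Part 2.** Uniqueness follows from part 3. For existence, take actions $k_n$ with $U(k_n)\to u^*:=\sup U>0$. Their acceptance times $T_n$ are bounded, since $U\le D(\rho T)$.

By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing $k:(0,g)\to[0,1]$, which is constant in (O). Fatou's lemma gives $\tau(w)\le\liminf\tau_n(w)$ for every $w$, including $w=0$. So $T<\infty$, the pace of $k$ is finite almost everywhere, and $k$ is an action.

We also have $k(g-)\le\liminf k_n(g-)$. Fatou's lemma in (S), and continuity in (O), now give $J\le\liminf J_n$. Passing to the limit in $U(k_n)/D(\rho T_n)+J_n=1$ yields $\Phi_{u^*}(k)\le1$. By (6), $k$ is optimal.

**Step 5: Part 4.** Every action has $T\ge H(k(g-))$, so $k(g-)>k_{\min}$ and $J>c(k_{\min})$. Thus $c(k_{\min})\ge1$ implies $\rho^*=0$. Otherwise (4) is positive, and one-time efforts are also schedules.

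For monotonicity, fix the effort path as a function of time. Earlier acceptance raises the reward and does not raise the payments, so it suffices to compare acceptance times.

- Lowering $\theta$ lowers $g$ and leaves $w_t$ unchanged.
- Raising $\phi$ raises $\ln(1+a)$ and lowers $\ln(1+a)/a$, both weakly. By (2), it cannot raise $w_t$.
- For $x_0$, rewrite (2) as
$$\dot b_t=-\ln(1+a)\,b_t+\phi(1-k_t)\sqrt{1-x_0^2}\ \frac{\ln(1+a)}a .$$
Raising $x_0$ lowers $b_0$, weakly raises the decay rate and weakly lowers the source term. So it lowers $b_t$. ∎

### A.3 Proof Details of Thm. 4.2 and Cor. 4.3

**Proof of Thm. 4.2.** Since $D$ is continuous and not regular, there are $t_0,t_1>0$ with $D(\rho\sqrt{t_0t_1})^2<D(\rho t_0)D(\rho t_1)$.

Take $x_0=\varepsilon$, and choose $\theta$ so that $g=\varepsilon$. For fixed $t$ and $k=\varepsilon/t$, we have $a\to0$ as $\varepsilon\to0$, and

$$H(k)=\frac{-\ln(1-ta)}{\ln(1+a)}\to t.$$

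Let $R(k)=D(\rho H(k))$, with $R=0$ on $[0,k_{\min}]$. For small $\varepsilon$, the function $\ln R(e^v)$ violates midpoint concavity. So does $\ln(R(e^v)-u)$ for some small $u>0$. Its domain is $(v_0,0]$, where $R(e^{v_0})=u$.

Suppose that for every $p\ge0$, the function $(R(e^v)-u)e^{-pv}$ has a unique maximizer $v(p)$ on $[v_0,0]$. By compactness, $v(p)$ is continuous. Also $v(0)=0$, and $v(p)\to v_0$ as $p\to\infty$. So every point of $(v_0,0]$ equals some $v(p)$. Then $\ln(R(e^v)-u)$ is touched from above by an affine majorant at every point. It is therefore concave, a contradiction.

Hence some $p$ has two maximizers, and $p>0$ because $R$ is strictly increasing above $k_{\min}$. Let $A>0$ be the maximum value. Then $R(k)-Ak^p\le u$ on $[0,1]$, with equality at two points. ∎

**Proof of Cor. 4.3.** Rounding up the delay cannot increase utility, which settles the case $\rho\ge\rho^*$.

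For an integer $n\ge H(1)$, let $k_n$ solve $H(k_n)=n$. Among efforts accepted in round $n$, it is the unique cheapest one, and rounding does not affect its utility. Suppose $k_n$ is profitable and $n<\lfloor H(k^*)\rfloor$. Then $k_{\lfloor H(k^*)\rfloor}$ lies between $k_n$ and $k^*$, so it is strictly better by parts 2 and 3 of Thm. 4.1. The case $n>\lceil H(k^*)\rceil$ is symmetric. ∎

### A.4 Proof Details of Thm. 5.1

The function $U_d$ is positive and continuously differentiable on $(0,1)$. It tends to $0$ at both ends, since $U_d\le\theta-x^*(\theta)$. It therefore suffices to show that $U_d'$ changes sign from positive to negative at each of its roots. Write $x=x^*(\theta)$ and $\Delta=\theta-x$.

**1. Log-concave densities.** The derivative $x'=e^{2L}\big(e^{2L}-(e^{2L}-1)\theta^2\big)^{-3/2}$ shows that $x''>0$. We have

$$U_d'=\Delta f(x)\,(M-x'),\qquad M=\int_0^1\frac{f(x+s\Delta)}{f(x)}\,ds .$$

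Differentiating $U_d'=\int_x^\theta f-\Delta f(x)x'$ at a root, where $x'=M$, gives

$$\frac{U_d''}{f(x)}=\frac{f(\theta)}{f(x)}-2M+M^2-M^2\,\frac{\Delta f'(x)}{f(x)}-\Delta x''.$$

If $f$ is not differentiable at $x$, this holds for each one-sided derivative.

Choose $\gamma$ with $\int_0^1e^{\gamma s}ds=M$, so that $e^\gamma=1+\gamma M$. The concave function $\ln\big(f(x+s\Delta)/f(x)\big)-\gamma s$ vanishes at $s=0$. It also vanishes at some $s\in(0,1)$, because the two integrals agree. Hence both one-sided values of $\Delta f'(x)/f(x)$ are at least $\gamma$, and $f(\theta)/f(x)\le e^\gamma$. Therefore

$$\frac{U_d''}{f(x)}\le(1-M)(e^\gamma-M)-\Delta x''<0,$$

since $M$ lies between $1$ and $e^\gamma$.

**2. Beta densities.** Let $\sigma(y)=(1+e^{-2y})^{-1/2}$. Then $\sigma'=\sigma(1-\sigma^2)$ and $(\ln\sigma')'=1-3\sigma^2$. Write $x=\sigma(y)$, so that $\theta=\sigma(y+L)$, and let $p=(f\circ\sigma)\,\sigma'$. Differentiating $U_d=\int_y^{y+L}(\theta-\sigma)\,p$ gives

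$$\frac{dU_d}{dy}=\sigma'(y+L)\,p(y)\,(P-Q),$$

where

$$P=\int_0^L\frac{p(y+s)}{p(y)}\,ds,\qquad Q=\int_0^L\frac{\sigma'(y+L-s)}{\sigma'(y+L)}\,ds=\frac{\Delta}{\theta(1-\theta^2)} .$$

Direct differentiation in $y$ yields $(\ln Q)'=\Delta(2\theta+x)>0$ and $(\ln p)'=\ell\circ\sigma$, where

$$\ell(\xi)=\mu(1-\xi^2)+\xi(1-\xi)-\nu\xi(1+\xi).$$

So $(\ln P)'$ is a weighted average, over $\xi\in[x,\theta]$, of

$$\ell(\xi)-\ell(x)=(\xi-x)\big(1-\nu-(\mu+\nu+1)(\xi+x)\big)\le(\xi-x)(1-\xi-x).$$

We distinguish four cases.

- If $\nu\ge1$, this difference is at most $0$.
- If $\theta\ge\frac12$, it is at most $\Delta$, which is less than $\Delta(2\theta+x)$.
- If $\frac13\le\theta<\frac12$, the upper bound increases in $\xi$. So the difference is at most $\Delta(1-\theta-x)<\Delta(2\theta+x)$.
- If $\nu<1$ and $\theta<\frac13$, then $\ell(\xi)\ge-2\xi^2>-\frac29$ and $1-3\xi^2>\frac23$ on $[x,\theta]$. Hence $P\ge\int_0^Le^{-2s/9}ds>\int_0^Le^{-2s/3}ds\ge Q$.

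The last case contains no root. In the other three, $(\ln(P/Q))'<0$, which gives the required sign change. ∎

### A.5 Proof Details of Thm. 6.1

Measure time in units of $1/\rho$, and put $z=\ln(1+k)$. By (2), acceptance occurs when $\int_0^Tz\,dt=C$. In this proof, $k(\tau)$ and $z(\tau)$ denote the values at time $T-\tau$, extended by zero for $\tau>T$. They are nonincreasing in $\tau$, and

$$U=e^{-T}(1-J),\qquad J=k(0+)+\int_0^\infty e^\tau k(\tau)\,d\tau .$$

For $0<s\le1$, the function $e^s/s-e^\tau$ is a probability density on $[0,s]$. The average of $k$ under it is at most $k(0+)$. Hence

$$J\ge\frac{e^s}{s}\int_0^sk\,d\tau+\int_s^\infty e^\tau k\,d\tau. \tag{8}$$

**A bound for all $T$.** Let $\eta=\max\{\tau,1\}$ and $\zeta=(1+\omega-\eta)_+$. Then

$$\int_0^\infty\zeta\,d\tau=\bar m,\qquad\int_0^\infty e^\eta(e^\zeta-1)\,d\tau=\omega e^{1+\omega}=1 .$$

Convexity gives $e^\eta(e^z-e^\zeta)\ge e^{\eta+\zeta}(z-\zeta)\ge e^{1+\omega}(z-\zeta)$. The second step is an equality where $\zeta>0$, and uses $z\ge0$ elsewhere. By (8) with $s=1$,

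$$J\ge1+e^{1+\omega}(C-\bar m),\qquad\text{so}\qquad U\le e^{1+\omega-T}(\bar m-C). \tag{9}$$

No schedule is therefore profitable when $C\ge\bar m$.

Equality in (9) requires $z=\zeta$ almost everywhere, which no one-time effort satisfies. At $C=m$, some one-time effort has $J=1$. Hence $m<\bar m$.

From now on let $C<\bar m$. By (9), schedules with $T\ge1+\omega$ have $U\le\bar m-C$.

**A sharper bound for $T\le1+\omega$.** Apply (8) with $s=\min\{T,1\}$. Then apply Jensen's inequality on $[0,T]$, to $e^z$ if $T\le1$ and to $e^{z+\eta}$ otherwise. This gives $U\le V(T)$, where

$$
V(T)=\begin{cases}1+e^{-T}-e^{C/T},&T\le1,\\[2pt] 1+e^{-T}-Te^{y},\quad y=\big(C+\tfrac12(1-T^2)\big)/T,&T\ge1.\end{cases}
$$

On $(0,1]$, the sign of $V'$ is that of $\ln C-2\ln T+C/T+T$. This expression decreases strictly from $+\infty$, and at $T=1$ it has the sign of $C-\omega$.

On $[1,1+\omega]$, we have $V'=e^{-T}(Ze^{Z+1}-1)$, where $Z=\big(C+\frac12(T-1)^2\big)/T$. Its sign is that of

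$$T(Z-\omega)=\tfrac12(1+\omega-T)^2-(\bar m-C).$$

This decreases strictly from $C-\omega$ to $C-\bar m<0$. Thus $V$ has a single peak on $(0,1+\omega]$.

**1. Situation when $C\le\omega$.** The peak is the number $s$ in the statement. The constant $z=C/s$ satisfies $ze^z=se^{-s}\le1/e$, so $z\le\omega<\ln2$ is feasible. It attains $V(s)$.

Since $C-e^C$ is decreasing,

$$V(s)+C\ge V(1)+C\ge1+e^{-1}-e^\omega+\omega=\omega+\int_0^\omega ze^z\,dz>\bar m .$$

So this effort also beats every schedule with $T\ge1+\omega$.

**2. Situation when $\omega<C<\bar m$.** The peak is at $T=1+\omega-z_0$. There $y=z_0$ and $V=1-(1-z_0)e^{z_0}$.

By this time the stated schedule has $\int z\,dt=\frac12(\omega^2-z_0^2)+\omega=C$. Its reward is $\omega e^{z_0}$ and its payments total $Te^{z_0}-1$, so it attains $V$. Finally,

$$V=\int_0^{z_0}ze^z\,dz>z_0^2/2=\bar m-C,$$

so it too beats every schedule with $T\ge1+\omega$.

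In both situations the optimal utility is positive, and Thm. 4.1 gives uniqueness. ∎

### A.6 Proof Details of Thm. 6.2

**Upper bound.** One-time efforts are schedules, so $\rho_O^*\le\rho_S^*$.

Let $\phi=0$ and $\psi(z)=-\ln c(e^z-1)$ on $(0,\ln2]$. The power series of $e^z-1$ shows that it is log-convex in $\ln z$. By regularity, $\psi$ is concave in $\ln z$. In particular, $z\psi(z)\to0$ as $z\to0$. So (4) is attained, and

$$\rho_O^*G=\max_z z\psi(z)=z^*\psi^*>0,\qquad\psi^*=\psi(z^*).$$

For $0<\lambda<1$, concavity and maximality give

$$(1-\lambda)\psi^*+\lambda\psi(z)\le\psi\big((z^*)^{1-\lambda}z^\lambda\big)\le\psi^*\,(z^*/z)^\lambda .$$

Comparing derivatives at $\lambda=0$ yields $\psi(z)\le\psi^*\ln(ez^*/z)$.

A profitable schedule satisfies $e^{-\rho t}c(k_t)<e^{-\rho T}$ for all $t<T$. With $z_t=\ln(1+k_t)$, this says $\rho(T-t)<\psi(z_t)$. Hence the set $\{t<T:z_t>z\}$ has measure at most $\psi(z)_+/\rho$. Therefore

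$$\rho G=\rho\int_0^Tz_t\,dt\le\int_0^{\ln2}\psi(z)_+\,dz\le\int_0^{ez^*}\psi^*\ln\frac{ez^*}{z}\,dz=e\,z^*\psi^*=e\,\rho_O^*G .$$

**Lower bounds.** Now allow any $\phi$. Take $c(k)=(k/\bar k)^p$ with $k_{\min}<\bar k<1$, and define

$$A=\sup_{k_{\min}<k<\bar k}\frac{\ln(\bar k/k)}{H(k)},\qquad B(k)=\ln(1+a(k))\Big(\frac{k}{g\,a(k)}-1\Big).$$

By (4), $\rho_O^*=pA>0$. We claim that

$$\liminf_{p\to\infty}\ \rho_S^*/\rho_O^*\ \ge\ B(\bar k)/A. \tag{10}$$

Fix $0<\alpha'<\alpha<B(\bar k)$, and choose $\hat k<\bar k$ with $B(\hat k)>\alpha$. Put $\hat a=a(\hat k)$ and $\hat z=\ln(1+\hat a)$. Use the schedule $k_t=\hat ke^{-\alpha(S-t)}$ on $[0,S]$. Since $a_t\le\hat a$, solving (2) gives

$$w_S=\int_0^Sk_t\,\frac{\ln(1+a_t)}{a_t}\,e^{-\int_t^S\ln(1+a_s)\,ds}\,dt\ \ge\ \frac{\hat k\hat z}{\hat a}\cdot\frac{1-e^{-(\alpha+\hat z)S}}{\alpha+\hat z}.$$

Because $\alpha<B(\hat k)$, this exceeds $g$ for large $S$. The reward is then at least $e^{-\rho S}$.

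Set $\rho=p\alpha'$. Integration by parts bounds the payments by

$$e^{-\rho S}c(\hat k)\Big(1+\rho\int_0^\infty e^{(\rho-p\alpha)\tau}d\tau\Big)=e^{-\rho S}\Big(\frac{\hat k}{\bar k}\Big)^p\frac{\alpha}{\alpha-\alpha'} .$$

For large $p$ this is less than the reward, so $\rho_S^*>p\alpha'$. Letting $\alpha'\uparrow B(\bar k)$ proves (10).

If $\phi=0$, then $A\le\bar k/(eG)$ and $B(\bar k)=\ln(1+\bar k)/(e^G-1)$. The resulting lower bound on $B(\bar k)/A$ tends to $e$ as $\bar k,G\to0$. This proves that $e$ is best possible.

If $\phi>0$, then $k_{\min}>0$ and $A\le\ln(\bar k/k_{\min})/H(\bar k)$. The function $k/a(k)$ equals $g$ at $k_{\min}$ and has derivative $\beta/a^2>0$. So as $\bar k\downarrow k_{\min}$, the ratio $B(\bar k)/\ln(\bar k/k_{\min})$ tends to a positive limit, while $H(\bar k)\to\infty$. Hence $B(\bar k)/A\to\infty$, which proves part 2. ∎
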